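\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\w}{\mathrm{w}}

\title{Estimates for solutions of homogeneous time-delay systems:\\
A short proof without Lyapunov--Krasovskii functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider systems with one constant delay and a continuously differentiable
right-hand side, homogeneous of degree greater than one, whose delay-free
counterpart is asymptotically stable. Portilla, Alexandrova, Mondi\'e and
Zhabko derived an explicit decay estimate for the small solutions of such
systems from a Lyapunov--Krasovskii functional. We give a short proof of this
estimate, for the same initial functions and with the same constants. The
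Lyapunov function of the delay-free system is integrated along the solution,
starting from the minimum point of a scalar running integral. The decay
estimate and the estimate of the attraction region follow together.
\end{abstract}

\section{Introduction}
If a nonlinear system has no linear part, its behaviour near the equilibrium
is commonly studied through the leading homogeneous terms
\citep{zubov,rosier}. When their degree exceeds one, small solutions move
slowly, and a fixed delay has little effect on them. Indeed, local asymptotic
stability carries over from the delay-free system to the system with any
constant delay \citep{az2012}.

The first quantitative versions of this fact were proved by the
Lyapunov--Razumikhin method. They bound the solutions \citep{az2012} and the
attraction region \citep{ahz2014}; see also \citet{ea2020} on convergence
rates within this method. A second line of work rests on the
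Lyapunov--Krasovskii functional of \citet{azp2015} and \citet{za2021}. With
it, \citet{pamz} obtained the explicit estimate recalled below as
Theorem~\ref{th:known}. Their proof needs a lower bound and two upper bounds
for the functional, a bound for its derivative, an invariance theorem, an
inequality of H\"older type and the comparison lemma. \citet{pam} carried this
scheme over to weighted homogeneity and sharpened it by a Razumikhin-type
argument. Related functionals appear in \citet{ea2021}.

The aim of this note is to prove Theorem~\ref{th:known}, constants included,
without that scheme. We compare the norm of the solution with the expected
decay curve and integrate the difference of suitable powers of the two. At the
minimum point of this integral the solution is small, and so is its recent
past on average. After that point it is large on average, which forces the
Lyapunov function to decrease at the required rate. One integral inequality
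for the Lyapunov function turns this observation into a proof.

Three ingredients are borrowed. The estimate of the delay error in
Lemma~\ref{lem} adapts the computation by which \citet{za2021} differentiate
their functional. Arguing at the first contact with a decay curve is customary
in the Razumikhin framework \citep{myshkis,az2012}. The use of an extremum of
a running integral is the idea of the rising sun lemma of \citet{riesz}. We
have not seen the last device applied to this problem.

Section~\ref{sec:prev} fixes the assumptions and states the known estimate.
Section~\ref{sec:main} contains all the proofs. Two examples are computed in
Section~\ref{sec:ex}, and the proofs are compared in Section~\ref{sec:disc}.

\medskip\noindent
\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the induced
matrix norm. For $\varphi\in C([-h,0],\mathbb{R}^n)$, we put
$\|\varphi\|_h=\max_{\theta\in[-h,0]}\|\varphi(\theta)\|$. The solution with
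initial function $\varphi$ is $x(t,\varphi)$, or $x(t)$ for short, and
$r(t)=\|x(t)\|$.

\section{Previous results}\label{sec:prev}
Let $h>0$, and let $f:\mathbb{R}^n\times\mathbb{R}^n\to\mathbb{R}^n$ be
continuously differentiable and homogeneous of degree $\mu>1$, that is,
$f(\sigma x,\sigma y)=\sigma^\mu f(x,y)$ for $\sigma>0$. We consider
\begin{equation}\label{sys}
\dot x(t)=f(x(t),x(t-h)),\qquad x(\theta)=\varphi(\theta),\quad\theta\in[-h,0],
\end{equation}
with continuous $\varphi$. Throughout, the delay-free system
$\dot z=f(z,z)$ is asymptotically stable. By the method of steps, the solution
of \eqref{sys} is unique and can be continued as long as it stays bounded.

\subsection{Properties of homogeneous systems}
The delay-free system has a positive definite Lyapunov function $V$ of class
$C^2$, homogeneous of some degree $\gamma\ge2$, with a negative definite
derivative along its solutions \citep{zubov,rosier}. Fix any such function and
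put
\[
\nu=\mu-1,\qquad p=\gamma+\nu,\qquad G(x,y)=\nabla V(x)^Tf(x,y).
\]
By homogeneity, there are positive constants $m,m_1,k_0,\dots,k_3,\w$ such that
\begin{gather}
\|f(x,y)\|\le m(\|x\|^\mu+\|y\|^\mu),\qquad
\Bigl\|\frac{\partial f(x,y)}{\partial x}\Bigr\|\le m_1(\|x\|^\nu+\|y\|^\nu),
\label{bf}\\
\|\nabla V(x)\|\le k_2\|x\|^{\gamma-1},\qquad
\|\nabla^2V(x)\|\le k_3\|x\|^{\gamma-2},\label{bdV}\\
k_0\|x\|^\gamma\le V(x)\le k_1\|x\|^\gamma,\qquad
G(x,x)\le-\w\|x\|^p.\label{bV}
\end{gather}
We set $L=mm_1k_2+m^2k_3$, and note that \eqref{bf} and \eqref{bdV} give
\begin{equation}\label{bG}
|G(x,y)|\le mk_2\bigl(\|x\|^p+\|x\|^{\gamma-1}\|y\|^\mu\bigr).
\end{equation}

\subsection{The estimate obtained via the Lyapunov--Krasovskii approach}
Choose positive numbers $\w_0,\w_1,\w_2,\chi,\delta$ with
\begin{gather}
\w_0+\w_1+h\w_2=\w,\qquad mk_2\chi^{2(\gamma-1)}<\w_1,\label{par1}\\
\delta^\nu<\min\left\{\frac{k_0}{hmk_2(1+\chi^{-2\mu})},\
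\frac{\w_0}{4hL},\ \frac{\w_1}{2hL},\ \frac{\w_2}{2L}\right\}.\label{par2}
\end{gather}
With $W=\w_1+h\w_2$, define the positive constants
\begin{align*}
a_1&=k_0-hmk_2(1+\chi^{-2\mu})\delta^\nu,&
b&=\max\{k_1+2hmk_2\delta^\nu,\ (mk_2+W)\delta^\nu\},\\
\beta&=h(2mk_2+W),&
c&=\min\{\w_0-4hL\delta^\nu,\ \w_2-2L\delta^\nu\}.
\end{align*}

\begin{theorem}[{\citealp[Theorem~5]{pamz}}]\label{th:known}
Assume \eqref{par1} and \eqref{par2}, and let $\Delta$ be the positive root of
$k_1\Delta^\gamma+\beta\Delta^p=a_1\delta^\gamma$. If $\|\varphi\|_h<\Delta$,
then the solution of \eqref{sys} satisfies
\[
\|x(t,\varphi)\|\le
\hat c_1\|\varphi\|_h\bigl(1+\hat c_2\|\varphi\|_h^\nu t\bigr)^{-1/\nu},
\qquad t\ge0,
\]
where
\[
\hat c_1=\left(\frac{k_1+\beta\Delta^\nu}{a_1}\right)^{1/\gamma}
=\frac\delta\Delta,\qquad
\hat c_2=\frac{\nu c}{\gamma b}
\left(\frac{k_1+\beta\Delta^\nu}{2b\max\{1,h\}}\right)^{\nu/\gamma}.
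\]
\end{theorem}

\section{Estimates via direct integration}\label{sec:main}
We first prove an estimate that does not involve $\w_0,\w_1,\w_2$ or $\chi$.
Theorem~\ref{th:known} is then obtained by substituting particular constants.

\subsection{General estimate}
In this subsection $\delta>0$ is arbitrary, and
\[
\varepsilon=4hL\delta^\nu.
\]

\begin{lemma}\label{lem}
Let $t>0$ and $T=\max\{t-h,0\}$. If a solution of \eqref{sys} satisfies
$r\le\delta$ on $[-h,t]$, then for every $\tau\in[0,T]$,
\begin{equation}\label{key}
V(x(t))\le V(x(\tau))+\int_{\tau-h}^{\tau}|G(x(\tau),x(s))|\,ds
-\w\int_\tau^Tr^p\,ds+\varepsilon\int_{\tau-h}^{t}r^p\,ds.
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
V(x(t))-V(x(\tau))=\int_{\tau-h}^{t-h}G(x(s+h),x(s))\,ds.
\]
Replace $x(s+h)$ by $x(s^*)$, where $s^*=\max\{s,\tau\}$. By \eqref{bV}, the
new integral is at most the sum of the two middle terms on the right of
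\eqref{key}. The error of the replacement is
\[
\int_{\tau-h}^{t-h}\int_{s^*}^{s+h}
\frac{\partial G}{\partial x}(x(\xi),x(s))\,f(x(\xi),x(\xi-h))\,d\xi\,ds.
\]
Write $X=r(\xi)$, $Y=r(s)$, $Z=r(\xi-h)$. By \eqref{bf} and \eqref{bdV}, the
integrand is at most
\[
\bigl[mk_3X^{\gamma-2}(X^\mu+Y^\mu)+m_1k_2X^{\gamma-1}(X^\nu+Y^\nu)\bigr]\,
m(X^\mu+Z^\mu).
\]
This is a sum of monomials of degree $p+\nu$ whose coefficients add up to
$4L$. By the weighted arithmetic--geometric mean inequality, it is at most
$4L\delta^\nu$ times a fixed convex combination of $X^p$, $Y^p$, $Z^p$. On the
domain of integration $0\le\xi-s\le h$, and $\xi$, $s$, $\xi-h$ lie in
$[\tau-h,t]$. Hence each of $X^p$, $Y^p$, $Z^p$ has double integral at most
$h\int_{\tau-h}^tr^p\,ds$, which gives the last term of \eqref{key}.
\end{proof}

\begin{theorem}\label{th:main}
Let $\delta,\Delta,\lambda>0$ be such that $q=1-h\lambda\Delta^\nu>0$. Put
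\[
K=k_1+h\Delta^\nu\Bigl(mk_2+\frac{mk_2+\varepsilon}{q}\Bigr),
\]
and assume that
\begin{equation}\label{cond}
\lambda K+\varepsilon\le\w,\qquad
K\Delta^\gamma<(qk_0-h\varepsilon\delta^\nu)\delta^\gamma.
\end{equation}
If $\|\varphi\|_h<\Delta$, then the solution of \eqref{sys} exists for all
$t\ge0$ and satisfies
\begin{equation}\label{est}
\|x(t,\varphi)\|\le\frac\delta\Delta\,\|\varphi\|_h
\Bigl(1+\frac{\nu\lambda}{\gamma}\|\varphi\|_h^\nu t\Bigr)^{-1/\nu}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\varphi\ne0$. Put $A=\delta/\Delta$; then $A>1$ by
\eqref{cond}, since $K>k_0$ and $q<1$. Write the right-hand side of
\eqref{est} as $A\rho(t)$, and set $\rho(s)=\|\varphi\|_h$ for $s\le0$. The
function $\rho$ is nonincreasing, $0<\rho<\Delta$, and
$(\rho^\gamma)'=-\lambda\rho^p$ for $s>0$. Over an interval $[s-h,s]$,
therefore, $\rho^\gamma$ decreases by at most
$h\lambda\Delta^\nu\rho^\gamma(s-h)$, that is,
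\begin{equation}\label{shift}
q\rho^\gamma(s-h)\le\rho^\gamma(s).
\end{equation}

Suppose that $r$ reaches $A\rho$, and let $t>0$ be the first instant at which
it does. Then $r\le A\rho<\delta$ on $[-h,t]$. Put $T=\max\{t-h,0\}$, so that
$\rho(T)=\rho(t-h)$, and consider
\[
F(s)=\int_0^s(r^p-\rho^p)\,d\xi,\qquad s\in[-h,T].
\]
Since $F$ is nonincreasing on $[-h,0]$, it attains its minimum at some
$\tau\in[0,T]$. The left derivative of $F$ at $\tau$ is nonpositive,
$F(\tau)\le F(\tau-h)$, and $F(\tau)\le F(T)$. These three facts give
\begin{equation}\label{sun}
r(\tau)\le\rho(\tau),\qquad
\int_{\tau-h}^\tau r^p\,ds\le h\rho^p(\tau-h),\qquad
\int_\tau^Tr^p\,ds\ge\int_\tau^T\rho^p\,ds.
\end{equation}
By the arithmetic--geometric mean inequality, the first two also give
$\int_{\tau-h}^\tau r^{\gamma-1}(\tau)r^\mu(s)\,ds\le h\rho^p(\tau-h)$.

Apply Lemma~\ref{lem} with this $\tau$, and split the last integral in
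\eqref{key} at $\tau$ and $T$. By \eqref{bG} and \eqref{sun},
\begin{align*}
V(x(t))\le{}&k_1\rho^\gamma(\tau)+hmk_2\rho^p(\tau)
+h(mk_2+\varepsilon)\rho^p(\tau-h)\\
&-(\w-\varepsilon)\int_\tau^T\rho^p\,ds+h\varepsilon A^p\rho^p(T).
\end{align*}
The first three terms add up to at most $K\rho^\gamma(\tau)$, by
$\rho<\Delta$ and \eqref{shift}. The fourth is at most
$K\rho^\gamma(T)-K\rho^\gamma(\tau)$, because $\w-\varepsilon\ge\lambda K$.
The fifth is at most $h\varepsilon\delta^\nu A^\gamma\rho^\gamma(T)$. Using
\eqref{shift} once more, we get
\[
qk_0A^\gamma\rho^\gamma(T)\le k_0r^\gamma(t)\le V(x(t))
\le\bigl(K+h\varepsilon\delta^\nu A^\gamma\bigr)\rho^\gamma(T),
\]
contrary to the second condition in \eqref{cond}. Thus $r<A\rho<\delta$
wherever the solution is defined, and so it is defined for all $t\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:known}}
We check the hypotheses of Theorem~\ref{th:main} for $\lambda=c/b$ and the
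$\delta$, $\Delta$ of Theorem~\ref{th:known}. Note that $\Delta<\delta$, as
$a_1<k_1$. The definition of $c$ and the inequality $2hL\delta^\nu<\w_1$ give
\begin{equation}\label{two}
c+\varepsilon\le\w_0,\qquad hc+\varepsilon\le W.
\end{equation}
Since $b\ge(mk_2+W)\Delta^\nu$, it follows that
\[
q\ge1-\frac{hc}{mk_2+W}\ge\frac{mk_2+\varepsilon}{mk_2+W}>0,
\qquad\text{hence}\qquad
K\le k_1+\beta\Delta^\nu\le(1+h)b.
\]
Therefore $\lambda K+\varepsilon\le c+hc+\varepsilon\le\w_0+W=\w$, which is
the first condition in \eqref{cond}.

Next, $\w\le2mk_2$ by \eqref{bV} and \eqref{bG}, and
$\chi^{2(\gamma-1)}+\chi^{-2\mu}\ge1$ for every $\chi>0$. So \eqref{par1}
implies $\w_0<\w-\w_1<mk_2(1+\chi^{-2\mu})$. With $b\ge k_0$ and \eqref{two},
this yields
\[
qk_0-h\varepsilon\delta^\nu\ge k_0-h(c+\varepsilon)\delta^\nu
\ge k_0-h\w_0\delta^\nu>a_1.
\]
As $K\Delta^\gamma\le(k_1+\beta\Delta^\nu)\Delta^\gamma=a_1\delta^\gamma$, the
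second condition holds too.

Thus \eqref{est} is valid with $\lambda=c/b$. Finally,
$k_1+\beta\Delta^\nu\le(1+h)b\le2b\max\{1,h\}$ shows that
$\hat c_2\le\nu c/(\gamma b)$, so \eqref{est} implies the asserted estimate.
\qed

\begin{remark}\label{rem}
Theorem~\ref{th:known} therefore remains true with $\nu c/(\gamma b)$ in place
of $\hat c_2$. The proof also recovers the result of \citet{za2021} that
solutions with $\|\varphi\|_h<\Delta$ stay in the ball $\|x\|<\delta$ and tend
to zero. The function $V$ is used only through \eqref{bdV} and \eqref{bV} on
$\|x\|\le\delta$.
\end{remark}

\section{Illustrative Examples}\label{sec:ex}
We apply Theorem~\ref{th:main} to the two examples of \citet{pamz}, keeping
their values of $\delta$ and of the constants in \eqref{bf}--\eqref{bV}. In
both examples $\mu=3$, so all estimates have the form
$c_1\|\varphi\|_h(1+c_2\|\varphi\|_h^2t)^{-1/2}$.

\subsection{Example 1}
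For $\dot x(t)=-x^3(t)+0.5x^3(t-10)$ and $V(x)=x^2$, we have
$m=k_0=k_1=\w=1$, $m_1=3$ and $k_2=k_3=2$. Take $\delta=0.01$,
$\Delta=0.00997$ and $\lambda=0.96$. Then $\varepsilon=0.032$, $q>0.999$ and
$K<1.0041$, and \eqref{cond} holds.

\subsection{Example 2}
For $\dot x_1(t)=x_2^3(t)$, $\dot x_2(t)=-x_1^3(t)-x_2^3(t-1)$ and
$V(x)=(x_1^4+x_2^4)/4+0.1x_1^3x_2$, the constants are $m=\sqrt2$, $m_1=3$,
$k_0=0.075$, $k_1=0.35$, $k_2=\sqrt{2.9}$, $k_3=3.9$ and $\w=0.0136$. Take
$\delta=10^{-3}$, $\Delta=6.8\cdot10^{-4}$ and $\lambda=0.0386$. Then
$\varepsilon<6.1\cdot10^{-5}$, $q>1-10^{-7}$ and $K<0.35001$, and \eqref{cond}
holds.

Table~\ref{tab} shows the results. In both examples $c_1$ is slightly larger
than the best reported value, and $c_2$ is close to the Razumikhin value.

\begin{table}[ht]
\centering
\caption{Constants of the estimates. The first two rows are those reported by
\citet{pamz}, who use a special scalar functional in Example~1.}\label{tab}
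\medskip
\begin{tabular}{lcccc}
\hline
&\multicolumn{2}{c}{Example 1}&\multicolumn{2}{c}{Example 2}\\
&$c_1$&$c_2$&$c_1$&$c_2$\\
\hline
Lyapunov--Krasovskii&$1.0014$&$4.2\cdot10^{-5}$&$1.4728$&$0.002$\\
Lyapunov--Razumikhin&$1.002$&$0.95$&$1.4698$&$0.019$\\
Theorem~\ref{th:main}&$1.0031$&$0.96$&$1.4706$&$0.0193$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}
Lemma~\ref{lem} is the counterpart of the derivative bound in the earlier
proof of Theorem~\ref{th:known}, and its first integral corresponds to the
cross term of the functional. The other stages of that proof are replaced by
the choice of the instants $t$ and $\tau$.
\begin{itemize}
\item[$\star$] A functional has to be dominated by a power of its own
dissipation. This is the purpose of the weighted memory term, the integral
upper bound, the H\"older-type lemma and the comparison lemma. Here the
minimum point $\tau$ supplies \eqref{sun}, and none of the four is needed.
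\item[$\star$] At the first contact $t$, the past of the solution is already
bounded by $A\rho$. This removes both the lower bound for the functional and
the separate invariance theorem.
\item[$\star$] The Razumikhin proof, as presented by \citet{pamz}, treats
$[0,h]$ separately, proves invariance, and then checks the Razumikhin
condition for a comparison solution. Its constants involve a bound for
$\partial f/\partial y$, so it does not give Theorem~\ref{th:known}. Our
argument covers all $t\ge0$ at once. It shares with that proof, and with
\citet{pam}, a bound on the decrease of the curve over one delay, namely
\eqref{shift}.
\item[$\star$] Fix any $\lambda\in(0,\w/k_1)$ and $A>(k_1/k_0)^{1/\gamma}$.
The hypotheses of Theorem~\ref{th:main} hold with $\Delta=\delta/A$ for all
small $\delta$, since $\varepsilon\to0$, $q\to1$ and $K\to k_1$. So the rate
constant in \eqref{est} can approach $\nu\w/(\gamma k_1)$, the value that $V$
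gives without delay. In contrast, \eqref{two} and $b>k_1$ show that $\hat c_2$
is always below this value divided by $1+h$.
\end{itemize}
We have not treated weighted homogeneity, nor the special constants that
\citet{pamz} obtain for scalar equations from a modified functional.

\section{Conclusion}
For homogeneous systems of degree greater than one with a constant delay and
an asymptotically stable delay-free counterpart, the local decay estimate of
\citet{pamz} follows from one integral inequality, applied between two
well-chosen instants. The argument keeps their set of initial functions and
their overshoot constant, and its rate constant is at least as large as theirs.

\end{document}
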